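# Network-decentralised optimisation with a wrong constraint matrix: robustness margins and the price of mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how wrong the constraint matrix used in the saturated network-decentralised scheme may be, when the true constraint violation is measured. Costs are separable, smooth and strongly convex, and the decision variables have interval bounds. With a common integral gain, we find the exact margin. The decision variables converge to a limit independent of the initial state, for all costs, bounds, demands and unstructured errors of norm at most $\varepsilon$, if and only if $\varepsilon$ is below the least singular value of every basis of the nominal matrix. Within this margin, all feasible demands are met if and only if the error creates no new basis. For any two matrices of full row rank, we also compute the worst ratio between the equilibrium cost and the true optimum. It is an explicit ratio $\gamma$ of determinants (possibly infinite) for nonnegative costs, and $(1+\gamma)^2/(4\gamma)$ for weighted sums of squares. Finally, a positive margin survives when every constraint has its own arbitrary gain. For totally unimodular matrices with $n$ rows, however, its worst-case value drops from at least $1/n$ to $2^{-\Theta(n)}$.

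## 1 Introduction and Motivation

In network-decentralised control, each actuator reacts only to the buffers that it affects. Saturated laws of this kind lead to optimal steady flows (Bauso et al. 2013; Blanchini et al. 2016). Blanchini et al. (2019) turned them into a solver for separable convex programs: information agents integrate the constraint violations, and decision agents respond through a saturation.

When the loop is closed on a physical system, the violations come from a true matrix $A$, while the responses are computed from a model $B$. Theorem 4.4 of Blanchini et al. (2019) states that, for the Euclidean cost, a unique equilibrium remains attractive and optimal if corresponding columns of $A$ and $B$ have nonnegative inner product. Example 2.1 below shows that both conclusions can fail. We therefore ask which errors the scheme tolerates, and what they cost.

Model mismatch has been studied in neighbouring settings. Colombino, Simpson-Porco & Bernstein (2019) and Simpson-Porco (2021) give sufficient tests based on linear matrix inequalities, and the former bound the optimality error through a monotonicity constant. Lorenz & Schneppe (2023) prove convergence of a primal-dual method with a mismatched adjoint when $2\|A-B\|^2$ is below the product of the primal and dual strong convexity moduli. That product is zero for equality constraints. Other splitting methods are treated by Chouzenoux, Pesquet & Roldán (2023) and Naldi & Schneppe (2025). Angeli, Banaji & Pantea (2014) give graph conditions for the linear semistability of matrix products. Independent integral gains lead to robust D-stability, which Casasanta & Simpson-Porco (2026) characterise for linear systems, leaving the nonlinear case to future work.

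Our guarantees are global, nonlinear and uniform in the costs and bounds.

- With a common gain, the exact margin for unstructured errors is the least singular value $\rho$ of the bases of $B$. Convergence within it is exponential, even for degenerate or infeasible problems (Theorems 4.1 and 4.2).
- Within the margin, every feasible demand is met if and only if $A$ and $B$ have the same bases (Theorem 4.3).
- The worst-case cost ratio at equilibrium has a closed form, for nonnegative costs and for weighted sums of squares (Theorem 4.4).
- With arbitrary local gains there is still an explicit positive margin, but it can be exponentially smaller than $\rho$ (Theorems 4.5 and 4.6).

Several ingredients are classical. The number $1/\rho$ is the weighted least squares condition number of Dikin, Stewart (1989) and Todd (1990); see also Ben-Tal & Teboulle (1990) and, for complex weights, Bobrovnikova & Vavasis (2000). Lemma 3.2 is a standard proximity argument (cf. Hochbaum & Shanthikumar 1990; Ekbatani, Natura & Végh 2022). It lets us view the mismatch as a relative gradient error in the sense of Polyak (1987). For $A=B$ and feasible demands, linear convergence of dual ascent goes back to Luo & Tseng (1993). Sign conditions akin to that of Theorem 4.3 govern the bijectivity of exponential maps (Müller, Hofbauer & Regensburger 2019). For one constraint and no bounds, the quadratic case of Theorem 4.4 is the Kantorovich-type bound for incorrect weights (Tukey 1948).

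## 2 Main Assumptions and Problem Statement

The problem to be solved is

$$\min_{u\in\mathscr U}\ f(u)=\sum_{i=1}^m f_i(u_i)\qquad\text{s.t.}\quad Au=w,\tag{1}$$

where $\mathscr U=\{u: u^-\le u\le u^+\}$, $A\in\mathbb R^{n\times m}$ and $m>n$. Its solution, if any, is $u^*$. The decision agents only know $B$, where $A=B+E$. The columns of $A$ and $B$ are $a_i$ and $b_i$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption 1** *Each $f_i:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $f_i''\ge\mu$ for some $\mu>0$. The bounds are finite and $u_i^-<u_i^+$.*

**Assumption 2** *The rank of $B$ is $n$.*

By *data* we mean any triple $(f,\mathscr U,w)$ satisfying Assumption 1. Feasibility is not required. The demand $w$ is *strictly feasible* for $A$ if $Au=w$ at an interior point of $\mathscr U$.

Let $\phi_i=(f_i')^{-1}$, and let $\mathrm{sat}_{\mathscr U}$ be the projection onto $\mathscr U$. The decision agents apply

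$$u=u(\xi)=\mathrm{sat}_{\mathscr U}[\phi(-B^\top\xi)],$$

which minimises $f(x)+\xi^\top Bx$ over $\mathscr U$. The information agents run one of

$$\dot\xi(t)=T(Au(t)-w),\tag{2}$$

$$\xi(k+1)=\xi(k)+T(Au(k)-w),\tag{3}$$

where $T=\mathrm{diag}\{\tau_1,\dots,\tau_n\}\succ0$. The gain is *common* if $T=\tau I$. System (2) is *universally convergent* if, for all data, $u(t)$ has a limit that does not depend on $\xi(0)$.

**Example 2.1** *For $0<\epsilon<1$, let*

$$B=\begin{bmatrix}1&1&0\\1&1+\epsilon&1\end{bmatrix},\qquad A=\begin{bmatrix}1&1&0\\1&1-\epsilon&1\end{bmatrix}.$$

*These matrices are well conditioned, have the same sign pattern and satisfy $a_i^\top b_i>0$. Their first two columns, however, have determinants $\epsilon$ and $-\epsilon$. For the cost $\frac12\|u\|^2$ and a common gain, Lemma 3.5 then gives a strictly feasible problem whose unique equilibrium attracts almost no trajectory.*

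*Optimality can fail too. With $B=[1\ \ 1]$, $A=[1+\epsilon\ \ \ 1-\epsilon]$, $w\neq0$ and wide bounds, the scheme imposes $u_1=u_2$, whereas $u^*$ is parallel to $A^\top$. The convergence argument of Blanchini et al. (2019, Theorem 4.4) fails at their inequality (19), because $a^\top b\ge0$ does not imply $z^\top ab^\top z\ge0$. Their nominal results do not rely on this step.*

**Problem 1** *Determine the errors under which (2) is universally convergent, when its limit satisfies the true constraints, and how much that limit can cost compared with $u^*$.*

## 3 Preliminaries

Let $M$ be a matrix with $m$ columns and full row rank. A *basis* of $M$ is a set $S$ of column indices such that $M_S$ is square and nonsingular. A vector is *$M$-basic* if its support lies in a basis. Define

$$\rho=\min_S\sigma_{\min}(B_S),\qquad \delta(E)=\max_S\|E_SB_S^{-1}\|\le\frac{\|E\|}{\rho},$$

where $S$ ranges over the bases of $B$. We say that $x$ *conforms* to $d$ if $x_i\ne0$ implies $x_id_i>0$.

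**Lemma 3.1** *Every $d\in\mathbb R^m$ is the sum of a vector $z\in\ker M$ and a convex combination of $M$-basic vectors $x^l$ with $Mx^l=Md$, where $z$ and all $x^l$ conform to $d$. In particular, each $z_i$ lies between $0$ and $d_i$.*

**Proof.** The vectors $x$ that conform to $d$ and satisfy $Mx=Md$ form a pointed polyhedron containing $d$. Its vertices are $M$-basic, and its recession cone consists of the conforming vectors in $\ker M$. The claim is the Minkowski–Weyl decomposition of $d$ (Schrijver 1986). ■

A point $u\in\mathscr U$ is *$M$-efficient* if it minimises $f$ over $\{x\in\mathscr U:Mx=Mu\}$. Since the constraints are linear, the KKT conditions show that the $B$-efficient points are exactly the values of $u(\xi)$.

**Lemma 3.2** *If $u$ and $u'$ are $M$-efficient, then $u-u'$ is a convex combination of $M$-basic vectors $x^l$ with $Mx^l=M(u-u')$. For $M=B$, it follows that*

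$$\rho\|u-u'\|\le\|B(u-u')\|.\tag{4}$$

**Proof.** Apply Lemma 3.1 to $u-u'$. Both $u'+z$ and $u-z$ lie in $\mathscr U$, and convexity of each $f_i$ gives $f(u'+z)+f(u-z)\le f(u')+f(u)$. As $u$ and $u'$ are unique minimisers, $z=0$. Inequality (4) follows from $\rho\|x^l\|\le\|Bx^l\|$. ■

The next lemma provides a candidate limit, even when there is no equilibrium.

**Lemma 3.3** *For all $E$, $T$ and data, there is a $B$-efficient $\bar u$ such that $v=A\bar u-w$ satisfies*

$$v^\top TB(x-\bar u)\ge0\qquad\text{for all }x\in\mathscr U.\tag{5}$$

**Proof.** Let $\Phi(y)$ be the $B$-efficient point with image $y\in B\mathscr U$. It is continuous by (4). Let $\Pi$ be the projection onto $B\mathscr U$ in the inner product defined by $T$. By Brouwer's theorem, $u\mapsto\Phi(\Pi(w-Eu))$ has a fixed point $\bar u\in\mathscr U$. Then $B\bar u=\Pi(B\bar u-v)$, which is (5). ■

Fix such a $\bar u$. For a set $J$ of rows, with corresponding submatrix $B^J$, define

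$$V_J(\xi)=\max\{f(\bar u)-f(x)-\xi^\top B(x-\bar u):\ x\in\mathscr U,\ B^J(x-\bar u)=0\}.$$

Let $u^J$ be the maximiser and $g^J=B(u^J-\bar u)$. For $J=\emptyset$ the maximiser is $u=u(\xi)$, and we write $V$ and $g$. Clearly $0\le V_J\le V$. For $h\in J$, we have $g^J_h=0$ and $V_J$ does not depend on $\xi_h$.

**Lemma 3.4** *We have $\nabla V_J=-g^J$ and, for all $s\in\mathbb R^n$,*

$$V_J(\xi+s+Tv)\le V_J(\xi+s)\le V_J(\xi)-s^\top g^J+\frac{\|B^\top s\|^2}{2\mu}.\tag{6}$$

*Moreover, $v^\top Tg^J\ge0$ and $V\ge\frac\mu2\|u-\bar u\|^2$.*

**Proof.** By strong concavity, the maximised function is at most $V_J(\xi)-\frac\mu2\|x-u^J\|^2$ at every admissible $x$. Taking $x=\bar u$ gives the bound on $V$. Adding $-s^\top B(x-\bar u)$ and maximising gives the second inequality in (6). Together with $V_J(\xi+s)\ge V_J(\xi)-s^\top g^J$, this identifies the gradient. The remaining claims follow from (5). ■

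Our negative results use the fact that saturation can isolate any basis.

**Lemma 3.5** *Let $S$ be a basis of both $A$ and $B$. Let $f_i(x)=c_ix^2/2$, with $c_i>0$ and $c_i=1$ for $i\notin S$, and let $C=\mathrm{diag}\{c_i\}_{i\in S}$. Suppose that $C^{-1}B_S^\top TA_S$ has an eigenvalue with negative real part. Then there are bounds and a demand, strictly feasible for both $A$ and $B$, such that (2) has exactly one equilibrium and $Au(t)\not\to w$ for almost every $\xi(0)$.*

**Proof.** Let $N$ be the complement of $S$. Choose $\epsilon\in(0,1)$ so that $\|B_N^\top\xi\|_\infty<1$ on

$$\Omega=\{\xi:\|C^{-1}B_S^\top\xi\|_\infty<\epsilon\},$$

and then $\eta>0$ with $\eta\|A_S^{-1}A_N\|_\infty<\epsilon$. Take $w=A_N\mathbf 1$, bounds $[1,1+\eta]$ on $N$, and bounds $[-R,R]$ on $S$. For large $R>1$, the demand is strictly feasible for both matrices.

We have $\xi\in\Omega$ if and only if $\|u_S\|_\infty<\epsilon$. In $\Omega$, $u_N=\mathbf 1$ and

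$$\dot u_S=-C^{-1}B_S^\top TA_Su_S.\tag{7}$$

The identity $u_S=A_S^{-1}(Au-w)-A_S^{-1}A_N(u_N-\mathbf 1)$ shows that all equilibria lie in $\Omega$, so $\xi=0$ is the only one.

The same identity shows that a trajectory with $Au(t)\to w$ eventually stays in $\Omega$. At some integer time, it therefore belongs to the proper subspace on which the solutions of (7) are bounded. The flow maps of (2) are bi-Lipschitz, so the corresponding initial states form a null set. ■

## 4 Main Results

### 4.1 The exact margin under a common gain

The true and nominal effects must form an acute angle for every independent *group* of actuators:

$$(Ax)^\top(Bx)>0\qquad\text{for all non-zero $B$-basic }x.\tag{8}$$

Under (8), let $\alpha>0$ and $\beta>0$ be the minima of $(Ax)^\top Bx/\|x\|^2$ and $(Ax)^\top Bx/\|Ax\|^2$ over these vectors.

Condition (8) holds if $\delta=\delta(E)<1$, since then $\|Ex\|\le\delta\|Bx\|$ for basic $x$. In this case $\alpha\ge(1-\delta)\rho^2$. Also $\beta\ge1/(1+\delta)$, because

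$$(1+\delta)(Ax)^\top Bx-\|Ax\|^2=\delta\|Bx\|^2-(1-\delta)(Ex)^\top Bx-\|Ex\|^2\ge0.$$

**Theorem 4.1** *Under Assumptions 1 and 2, let $T=\tau I$ and let (8) hold. For every $w$ and $\xi(0)$, the input $u(t)$ of (2) converges exponentially to the point $\bar u$ of Lemma 3.3, and $\xi(t)-t\tau v$ converges. The same is true of (3) if $\tau<2\beta\mu/\|B\|^2$.*

**Proof.** Put $d=u-\bar u$ and $r=Ad$, so that $g=Bd$ and $Au-w=r+v$. By Lemma 3.2, $d=\sum_l\lambda_lx^l$ is a convex combination of basic vectors that all satisfy $Bx^l=g$. Hence, by convexity of squared norms,

$$g^\top r=\sum_l\lambda_l(Bx^l)^\top Ax^l\ge\max\{\alpha\|d\|^2,\ \beta\|r\|^2\}.$$

Lemma 3.4 gives $\dot V=-\tau g^\top(r+v)\le-\tau\alpha\|d\|^2$ along (2). Along (3), it gives

$$V(\xi(k+1))-V(\xi(k))\le-\tau\alpha\Big(1-\frac{\tau\|B\|^2}{2\beta\mu}\Big)\|d\|^2.$$

In both cases $V\le V_0=V(\xi(0))$.

It remains to bound $V$ by $\|d\|^2$. With $y=-B^\top\xi$, the function $V$ is the sum of the nonnegative terms $W_i=f_i(\bar u_i)-f_i(u_i)+y_id_i$. Let $L$ bound all $f_i''$ on $\mathscr U$, and let $\eta$ be the least non-zero number among the $|u_i^\pm-\bar u_i|$. There are three cases.

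- If $d_i=0$, then $W_i=0$.
- If $u_i^-<u_i<u_i^+$, then $y_i=f_i'(u_i)$ and $W_i\le Ld_i^2/2$.
- Otherwise $|d_i|\ge\eta$, so $W_i\le V_0d_i^2/\eta^2$.

Thus $V\le\max\{L/2,V_0/\eta^2\}\|d\|^2$, and $V$ decays exponentially. So do $d$, by Lemma 3.4, and $r$. Integrating or summing $r$ proves the claim on $\xi$. ■

**Remark 4.1** *The third case eventually disappears, so $\|u(t)-\bar u\|=O(e^{-\tau\alpha t/L})$ along (2). If $\delta(E)<1$, the step $\tau=\mu/\|B\|^2$ is always admissible in (3).*

Call a set $\mathscr E$ of errors *isotropic* if $QE\in\mathscr E$ whenever $E\in\mathscr E$ and $\|Q\|\le1$. Examples are spectral and Frobenius balls, and sets given by a separate norm bound on the columns of each decision agent.

**Theorem 4.2** *Under Assumption 2, let the gain be common and let $\mathscr E$ be isotropic. The following statements are equivalent.*

*(i) System (2) is universally convergent for every $E\in\mathscr E$.*

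*(ii) For every $E\in\mathscr E$, all bounds and demands, and the cost $\frac12\|u\|^2$, all equilibria have the same input.*

*(iii) $B_S+E_S$ is nonsingular for every basis $S$ of $B$ and every $E\in\mathscr E$.*

*(iv) $\delta(E)<1$ for every $E\in\mathscr E$.*

*If $\delta(E)>1$ for some $E\in\mathscr E$, then the conclusion of Lemma 3.5 holds, with the cost $\frac12\|u\|^2$, for some error in $\mathscr E$.*

**Proof.** Theorem 4.1 gives (iv)⇒(i), and (i)⇒(ii) is immediate.

For (ii)⇒(iii), take bounds $[-1,1]$ on $S$ and $[1,2]$ on its complement $N$, and $w=A_N\mathbf 1$. Near $\xi=0$ we have $u_S=-B_S^\top\xi$ and $Au-w=A_Su_S$. A singular $A_S$ thus gives a segment of equilibria with distinct inputs.

For (iii)⇒(iv), suppose $\|E_Sx\|\ge\|B_Sx\|$ with $x\neq0$. Then $Q=-B_Sx(E_Sx)^\top/\|E_Sx\|^2$ has norm at most one and $(B_S+QE_S)x=0$, contrary to (iii).

If $\|E_Sx\|>\|B_Sx\|$, rescale this $Q$ to norm one and let $A=B+QE$. The rank-one matrix $QE_SB_S^{-1}$ has an eigenvalue below $-1$, so $\det(B_S^\top A_S)<0$. Hence $B_S^\top A_S$ has a negative eigenvalue and Lemma 3.5 applies. ■

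**Corollary 4.1** *Under Assumption 2, let the gain be common.*

*(a) System (2) is universally convergent for all $\|E\|\le\varepsilon$ if and only if $\varepsilon<\rho$.*

*(b) Let all $b_i\ne0$ and $0\le\theta<\pi/2$. System (2) is universally convergent whenever each $a_i$ is non-zero and within an angle $\theta$ of $b_i$ if and only if*

$$\sin\theta<\min_{x\ne0\ B\text{-basic}}\ \frac{\|Bx\|}{\sum_i\|b_i\|\,|x_i|}.$$

*This minimum is at most $1/\sqrt n$.*

**Proof.** The maximum of $\delta(E)$ over the ball is $\varepsilon/\rho$, which gives (a).

For (b), take the isotropic set of errors whose $i$th column has norm at most $\|b_i\|\sin\theta$. Over this set, $\max\|Ex\|=\sin\theta\sum_i\|b_i\||x_i|$, so the stated inequality is (iv). The matrices in (b) are exactly those of the form $(B+E)\Lambda$, with $E$ in this set and $\Lambda=\mathrm{diag}\{\lambda_i\}\succ0$. The factor $\Lambda$ can be absorbed in the data, because $\Lambda u(\xi)$ is the response for the costs $\lambda_if_i(x/\lambda_i)$ and the box $\Lambda\mathscr U$.

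Finally, choose $x_i=\pm1/\|b_i\|$ on a basis, with independent uniform signs. The denominator is $n$ and the mean of $\|Bx\|^2$ is $n$. ■

**Remark 4.2** *Isotropic sets allow errors in the structural zeros of $B$. For errors that preserve the sparsity pattern, (8) is still sufficient, but we do not claim that it is necessary.*

### 4.2 Feasibility of the limit

If $v\ne0$, the input settles while the integral variables wind up. The next result says when feasibility of (1) rules this out.

**Theorem 4.3** *Under the hypotheses of Theorem 4.1, fix $f$ and $\mathscr U$. If $A$ and $B$ have the same bases, then $A\bar u=w$ for every $w\in A\mathscr U$. Otherwise, $A\bar u\ne w$ on a non-empty open set of demands that are strictly feasible for $A$.*

**Proof.** By (8), every basis of $B$ is a basis of $A$.

Suppose that the bases coincide, and let $Au^0=w$ with $u^0\in\mathscr U$. Lemma 3.1, with $M=A$, gives a basic $x$ that conforms to $u^0-\bar u$ and satisfies $Ax=-v$. Since $\bar u+tx\in\mathscr U$ for small $t>0$, (5) yields $(Ax)^\top Bx\le0$. By (8), $x=0$ and so $v=0$.

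Now let $S$ be a basis of $A$ only. Choose $z\ne0$ in $\ker B$, supported in $S$, and $\nu$ with $A_S^\top\nu=z_S$. Let $F^+$ and $F^-$ be the faces of $\mathscr U$ on which $\nu^\top Au$ is largest and smallest. On $F^+$ we have $u_i=u_i^+$ if $z_i>0$ and $u_i=u_i^-$ if $z_i<0$. The opposite holds on $F^-$. Hence $z^\top\nabla f$ takes constant values $s^\pm$ on $F^\pm$, with $s^+>s^-$.

The direction $-z$ is feasible on $F^+$, so an efficient point there requires $s^+\le0$. Similarly, an efficient point on $F^-$ requires $s^-\ge0$. One of the two faces, say $F$, therefore contains no $B$-efficient point.

For $w^0\in AF$, all solutions of $Au=w^0$ in $\mathscr U$ lie in $F$. The compact set $A\Phi(B\mathscr U)$ thus misses a neighbourhood of $w^0$, and this neighbourhood meets the interior of $A\mathscr U$. ■

### 4.3 The price of mismatch

In this subsection $A$ is any matrix of rank $n$, and $\bar u$ is any equilibrium input, namely a $B$-efficient point with $A\bar u=w$. The gains play no role.

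Let $P\in[1,\infty]$ be the least constant such that $f(\bar u)\le Pf(u^*)$ at all equilibria, for all data with every $f_i\ge0$. Define $P_2$ in the same way for the costs $f_i(x)=c_ix^2/2$, $c_i>0$.

Call $A$ and $B$ *concordant* if they have the same bases and the ratios $\omega_S=\det A_S/\det B_S$ all have the same sign. In that case, put

$$\gamma=\max\{\omega_S/\omega_{S'}:\ S,S'\text{ bases},\ |S\setminus S'|\le1\}.$$

**Theorem 4.4** *Let $A$ and $B$ have rank $n$. If they are concordant, then*

$$P=\gamma,\qquad P_2=\frac{(1+\gamma)^2}{4\gamma}.$$

*Otherwise $P=P_2=\infty$.*

**Proof.** Let $Z$ be a set of $n+1$ indices that contains a common basis. By Cramer's rule, the vectors of $\ker A$ and $\ker B$ supported in $Z$ are the multiples of $p$ and $q$ respectively, where

$$p_i=\pm\det A_{Z\setminus i},\qquad q_i=\pm\det B_{Z\setminus i},\qquad i\in Z,\tag{9}$$

with the same alternating signs. A *circuit vector* is a non-zero kernel vector of minimal support.

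*Upper bounds.* Let the matrices be concordant. Each circuit vector $p$ of $A$ is supported in some such $Z$. By (9), it has a partner $q\in\ker B$ with the same support and all $q_i/p_i\in[1/\gamma,1]$.

The vector $d=u^*-\bar u\in\ker A$ is a sum of circuit vectors that conform to it (Rockafellar 1969). Summing their partners gives $z\in\ker B$ with $z_i=\theta_id_i$ and $\theta_i\in[1/\gamma,1]$. Since $\bar u+z\in\mathscr U$, efficiency implies

$$\sum_i\theta_if_i'(\bar u_i)(u_i^*-\bar u_i)\ge0.\tag{10}$$

By convexity and nonnegativity,

$$f(\bar u)/\gamma\le\sum_i\theta_if_i(\bar u_i)\le\sum_i\theta_if_i(u_i^*)\le f(u^*).$$

For quadratic costs, let $M_k=\sum_ic_i\theta_i^k\bar u_i^2$. Then (10) and the Cauchy–Schwarz inequality give $M_1^2\le2M_2f(u^*)$. Since $(1-\theta_i)(\gamma\theta_i-1)\ge0$,

$$(1+\gamma)M_1\ge M_0+\gamma M_2\ge2\sqrt{\gamma M_0M_2}.$$

As $M_0=2f(\bar u)$, the upper bound on $P_2$ follows.

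*A construction for the lower bounds.* Given $p\in\ker A$ and $\xi$, put $y=-B^\top\xi$. We choose costs, set $\bar u=\phi(y)$ and $w=A\bar u$, and take a box containing $\bar u$ and $\bar u+p$ in its interior. Then $\xi$ is an equilibrium, and $f(u^*)\le f(\bar u+tp)$ for $t\in[0,1]$.

For indices with $y_\ell p_\ell=0$, take $f_\ell(x)=\epsilon x^2/2$ if $p_\ell\ne0$, and $f_\ell(x)=x^2/(2\epsilon)$ otherwise. These indices contribute $O(\epsilon)$ to $f(\bar u+tp)$.

*Concordant matrices.* We may assume $\gamma>1$. Choose $Z$ and $i,j\in Z$ with $\omega_{Z\setminus i}/\omega_{Z\setminus j}=\gamma$, and take $p,q$ from (9). Choose $\xi$ orthogonal to $b_\ell$ for $\ell\in Z\setminus\{i,j\}$, scaled so that $y_jp_j=1$. From $y^\top q=0$ we get $y_ip_i=-\gamma$.

Let $\varphi\ge0$ satisfy Assumption 1, with $\varphi(0)=0$, and let $s>0$. Set

$$f_i(x)=\gamma\,\frac{\varphi(-x/p_i)}{\varphi'(1)},\qquad f_j(x)=\frac{\varphi(x/p_j)}{\varphi'(s)}.$$

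Then $\bar u_i=-p_i$, $\bar u_j=sp_j$ and

$$f(\bar u+tp)=\gamma\frac{\varphi(1-t)}{\varphi'(1)}+\frac{\varphi(s+t)}{\varphi'(s)}+O(\epsilon).$$

Let $\epsilon\to0$. For $\varphi(x)=x^2/2$ and $s=1$, the values at $t=0$ and $t=(\gamma-1)/(\gamma+1)$ tend to $(1+\gamma)/2$ and $2\gamma/(1+\gamma)$. For $\varphi(x)=\sqrt{x^2+\epsilon^4}-\epsilon^2+\epsilon x^2$ and $s=\epsilon$, the values at $t=0$ and $t=1$ tend to $\gamma$ and $1$. Both upper bounds are therefore sharp.

*Non-concordant matrices.* We claim that some circuit vector $p$ of $A$ has a sign pattern that does not occur in $\ker B$. Suppose not, and let $S$ be a basis of $A$. For each $j\notin S$, pick a vector of $\ker B$ with the signs of a circuit vector of $A$ supported in $S\cup\{j\}$. These $m-n$ vectors are independent, so they span $\ker B$. No non-zero combination of them is supported in $S$, so $S$ is a basis of $B$.

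By (9), a set obtained from $S$ by one exchange is then a basis of both matrices or of neither. In the former case its ratio has the sign of $\omega_S$. Since exchanges connect all the bases of $B$, the matrices are concordant, a contradiction.

For this $p$, Stiemke's theorem of the alternative (Schrijver 1986) gives $\xi$ such that all $y_\ell p_\ell\le0$ and some are negative. For the negative ones take $c_\ell=-y_\ell/p_\ell$, so that $\bar u_\ell=-p_\ell$. Then $f(\bar u)$ stays away from zero, while $f(\bar u+p)=O(\epsilon)$. ■

The quantity that decides convergence also bounds the price, with no dependence on the dimension.

**Corollary 4.2** *(a) If $A$ and $B$ have the same bases and $\delta=\delta(E)<1$, then*

$$P\le\frac{1+\delta}{1-\delta},\qquad P_2\le\frac1{1-\delta^2},$$

*with equality for $B=[1\ \ 1]$ and $A=[1+\delta\ \ \ 1-\delta]$.*

*(b) For the cost $\frac12\|u\|^2$ and $\|E\|<\rho$, every equilibrium satisfies $f(\bar u)\le f(u^*)/(1-\|E\|^2/\rho^2)$, whether or not the bases coincide.*

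**Proof.** (a) We have $\omega_S=\det(I+E_SB_S^{-1})>0$. Write $S=H\cup\{i\}$, and let $\nu_A,\nu_B$ be unit normals to the columns of $A_H$ and $B_H$. Up to a factor that depends only on $H$, $\omega_S$ equals $|t_i|$, where $t_i=\nu_A^\top a_i/\nu_B^\top b_i$. Moreover, $\nu_A^\top(I+E_SB_S^{-1})=t_i\nu_B^\top$, as one sees by multiplying on the right by $B_S$. Hence $|t_i|\in[1-\delta,1+\delta]$ and $\gamma\le(1+\delta)/(1-\delta)$. The example attains this value.

(b) Let $d=u^*-\bar u$, so that $Bd=-Ed$, and let $s=\|E\|/\rho$. Lemma 3.1, with $M=B$, gives $z\in\ker B$ with $\|d-z\|\le s\|d\|$. Efficiency gives $\bar u^\top z\ge0$. Thus

$$\|u^*\|^2\ge\|\bar u\|^2-2s\|\bar u\|\|d\|+\|d\|^2\ge(1-s^2)\|\bar u\|^2.\qquad■$$

### 4.4 Locally chosen gains

A common gain requires coordination among the information agents. Applying Theorem 4.1 to $T^{1/2}A$ and $T^{1/2}B$ shows that (2) is universally convergent if $\delta(E)<\sqrt{\min_h\tau_h/\max_h\tau_h}$. This guarantee vanishes as the gains spread. We now obtain one that does not.

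Let $\kappa\ge1$ be the largest modulus of an entry of $B_S(B^J_S)^{-1}$, over all non-empty row sets $J$ and all bases $S$ of $B^J$.

**Theorem 4.5** *Under Assumptions 1 and 2, let*

$$\|E\|<\rho\,(1+2\kappa)^{-n}.$$

*For every positive diagonal $T$, every $w$ and every $\xi(0)$, the input of (2) converges to the point $\bar u$ of Lemma 3.3. The same is true of (3) if $B^\top TB\preceq\mu I$.*

**Proof.** Put $d=u-\bar u$, $e=Ed$ and $r=Ad=g+e$. Fix a proper subset $J$ of the rows. At any instant, both $u$ and $u^J$ are $B^J$-efficient for the separable cost $f(x)+\xi^\top Bx$. The entries of $B^J(u-u^J)$ are $g_l$, $l\in J$. Lemma 3.2 therefore gives

$$|g_h-g_h^J|\le\kappa\sum_{l\in J}|g_l|\qquad\text{for all }h,\tag{11}$$

which is trivially true also for $J=\emptyset$.

Both $\dot V_J$ along (2) and the increment of $V_J$ along (3) are at most

$$-\sum_{h\notin J}\tau_h\Big(g_h^Jr_h-\frac{r_h^2}2\Big)=-\frac12\sum_{h\notin J}\tau_h\big[(g_h^J)^2-(r_h-g_h^J)^2\big].\tag{12}$$

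For (2), this follows directly from Lemma 3.4. For (3), let $\tilde r$ be $r$ with its entries in $J$ set to zero, which does not affect $V_J$. Then use (6) with $s=T\tilde r$, noting that $\|B^\top T\tilde r\|^2\le\mu\,\tilde r^\top T\tilde r$.

Fix a finite time horizon, and let $\|\cdot\|_*$ be the $L_2$ or $\ell_2$ norm over it. Integrating or summing (12), and using $0\le V_J\le V$, we obtain

$$\sum_{h\notin J}\tau_h\big(\|g_h^J\|_*^2-\|r_h-g_h^J\|_*^2\big)\le2V(\xi(0)).$$

Let $K=\sqrt{2V(\xi(0))/\min_h\tau_h}$. For at least one $h\notin J$, it follows that $\|g_h^J\|_*\le\|r_h-g_h^J\|_*+K$. By (11), this row satisfies

$$\|g_h\|_*\le2\kappa\sum_{l\in J}\|g_l\|_*+\|e\|_*+K.$$

Start from $J=\emptyset$ and add such a row $n$ times. After $j$ additions, the sum $s_j=\sum_{l\in J}\|g_l\|_*$ obeys $s_j\le(1+2\kappa)s_{j-1}+\|e\|_*+K$. Together with (4), this gives

$$\rho\|d\|_*\le\|g\|_*\le s_n\le(1+2\kappa)^n\big(\|E\|\,\|d\|_*+K\big).$$

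The order of the rows may depend on the horizon, but this bound does not. Hence $d$ is square summable in discrete time, and so tends to zero. In continuous time, $d$ is square integrable, and it is Lipschitz because $\dot\xi$ is bounded. Barbalat's lemma gives $d\to0$. ■

**Remark 4.3** *The step condition can be met locally. It suffices that $\tau_h\le\mu/\sum_i|B_{hi}|\,\|b_i\|_1$, since then $\|TBB^\top\|_\infty\le\mu$.*

If $B$ is totally unimodular, Cramer's rule gives $\kappa=1$ and $\rho\ge1/n$. The margin is then at least $1/n$ under a common gain, and at least $3^{-n}/n$ under arbitrary gains. An exponential loss is unavoidable.

**Theorem 4.6** *Let $n\ge100$, and define $B\in\mathbb R^{n\times(n+2)}$ by $(Bu)_h=u_h+u_{h+1}+u_{h+2}$. There are an error with $\|E\|\le2(0.94)^n$, gains $T$ and a weighted quadratic cost for which the conclusion of Lemma 3.5 holds. Consequently, over totally unimodular matrices of full row rank $n$, the worst-case margin for unstructured errors and arbitrary gains is $2^{-\Theta(n)}$.*

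**Proof.** Matrix $B$ is an interval matrix, hence totally unimodular (Schrijver 1986). Let $S=\{1,\dots,n\}$, so that $B_S$ is unit upper triangular. Choose $\zeta\in\mathbb C$ with $\mathrm{Re}\,\zeta=-1/4$ and $|\zeta|=0.94$. Then $\lambda=1+\zeta+\zeta^2$ has real part $7/8-|\zeta|^2<0$.

Let $E$ be zero except for four real entries, determined by

$$E_{n-1,1}+E_{n-1,2}\,\zeta=\zeta^n,\qquad E_{n,1}+E_{n,2}\,\zeta=\zeta^n(1+\zeta).$$

For $x=[1\ \zeta\ \dots\ \zeta^{n-1}]^\top$, these entries supply the terms missing from the last two rows of $B_Sx$. Thus $A_Sx=\lambda x$.

For real $a,b$ we have $|a+b\zeta|^2\ge(|\zeta|^2-\frac14)(a^2+b^2)$. Hence

$$\|E\|^2\le\frac{1+|1+\zeta|^2}{|\zeta|^2-1/4}\,|\zeta|^{2n}=\frac{2.3836}{0.6336}\,|\zeta|^{2n}<4|\zeta|^{2n}.$$

For $n\ge100$ this gives $\|E\|<1/n\le\rho$, so $S$ is a basis of $A$.

Take $C=T=\mathrm{diag}\{\sigma^{n-1},\dots,\sigma,1\}$. The $(j,h)$ entry of $T^{-1}B_S^\top T$ is $B_{hj}\sigma^{j-h}$, so this matrix tends to $I$ as $\sigma\to0$. For small $\sigma>0$, the matrix $C^{-1}B_S^\top TA_S$ therefore has an eigenvalue close to $\lambda$, and Lemma 3.5 applies. Combining this with Theorem 4.5 proves the last claim. ■

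The error in this example is a minute coupling between the two ends of a chain, and the gains are widely spread. With the same error and data but a common gain, every trajectory converges to the equilibrium.

## 5 Applications

### 5.1 Flow networks

Let $B$ be the incidence matrix of a connected network with $n$ nodes plus an external node, whose row is deleted.

**Proposition 5.1** *We have $\rho\ge2\sin\frac{\pi}{4n+2}$. Equality holds if and only if the undirected network has a Hamiltonian path starting at the external node.*

**Proof.** The bases are the spanning trees. Root a tree $S$ at the external node and number the other nodes by non-decreasing depth. The $(h,l)$ entry of $B_S^{-\top}B_S^{-1}$ counts the arcs shared by the paths from the root to $h$ and to $l$. It is at most $\min\{h,l\}$, with equality everywhere exactly when the tree is a path from the root. The positive matrix $[\min\{h,l\}]$ has largest eigenvalue $(2\sin\frac\pi{4n+2})^{-2}$. The Perron–Frobenius theorem gives both claims. ■

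Consider steady flows on the four-reservoir network of Blanchini et al. (2019, Section 6.2), with a common gain. Arcs 7, 5, 3 and 1 form such a path, so the exact margin is $2\sin(\pi/18)\approx0.347$.

Suppose that arc 1 loses 5% of its flow. Then $\|E\|=0.05$, and the flows converge for all data. For the cost $\frac12\|u\|^2$, any equilibrium is within 2.2% of optimal by Corollary 4.2(b). However, the columns of the cycle formed by arcs 1, 2 and 3 become independent. Some strictly feasible demands are therefore never met (Theorem 4.3), and the price over weighted quadratic costs is unbounded (Theorem 4.4).

### 5.2 Blending with uncertain ratings

Consider one destination with a mass constraint and an octane constraint, so that $b_i=[1\ \ o_i]^\top$. If the true ratings are $\tilde o_i$, then $\omega_{\{i,j\}}=(\tilde o_i-\tilde o_j)/(o_i-o_j)$.

Take the ratings $70,80,85,90,99$ from Section 6.1 of the same paper, each uncertain by at most $\epsilon<2.5$. All the ratios lie in $[1-2\epsilon/5,\,1+2\epsilon/5]$. The two extremes are reached on adjacent bases by raising 85 and lowering 80 and 90. The worst value of $\gamma$ is thus $(5+2\epsilon)/(5-2\epsilon)$. For an uncertainty of one octane point, the exact worst-case prices are $P=7/3$ and $P_2=25/21$.

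## 6 Conclusions and Future Work

Saturation can leave any basis of the model in sole control. Under a common gain and isotropic errors, this is the only obstacle to universal convergence. Within the resulting margin, new bases are the only obstacle to meeting all feasible demands. When the matrices are concordant, the price of the error is set by a single exchange between two bases.

Two questions remain open. We have not determined the exact margin for errors confined to the communication graph, for which (8) is only known to be sufficient. For local gains and totally unimodular matrices, the base of the exponential is only located between $1/3$ and $0.94$.
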